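# Inverting mixed dynamic logit models is PPAD-hard under discounting

Claude

*Autonomous unpublished manuscript*

## 1 Model set up

Rosaia (2019, Theorem 25) proves that when agents do not discount the future, the steady state of a heterogeneous population determines its mean payoffs. These can then be recovered by convex optimization. Since discounted behavior converges to undiscounted behavior, one may hope to extend both conclusions to the discount factors used in practice. We show that this is impossible at any discount factor in $(0,1)$. For suitable transition kernels, with logit shocks and only two types of agents, inversion encodes general fixed point problems. This section fixes notation and describes the results.

There are finitely many states $x\in X$ and actions $a\in A(x)$, and a transition kernel $p_a(\cdot|x)$. Every state can be reached from every other under some sequence of actions. Action $a$ pays $u(a,x)$ plus an i.i.d. mean-zero standard logit shock. For a discount factor $\beta\in[0,1)$, the value function and the choice probabilities solve

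$$V(x)=\log\sum_{a\in A(x)}e^{u(a,x)+\beta p_a(x)V},\qquad \log\sigma(a|x)=u(a,x)+\beta p_a(x)V-V(x),\tag{1}$$

where $p_a(x)V=\sum_y p_a(y|x)V(y)$.

Let $\mathscr M$ be the set of *steady state outcomes*: the probability distributions $\mu$ with $\sum_a\mu(a,x)=\sum_{a,y}p_a(x|y)\mu(a,y)$ for all $x$. A system of choice probabilities $\sigma$ induces a transition matrix $P_\sigma$ on $X$. If $P_\sigma$ has a single recurrent class, as it does when $\sigma>0$, then $\sigma$ has a unique steady state outcome $\mu_\sigma$. We write $\mu^\beta(u)$ for the outcome generated by (1). Its limit as $\beta\to1$ is the undiscounted outcome $\mu^1(u)$.

### 1.1 The inversion problem

Agents have payoffs $\delta+\eta$. The vector $\delta$ is common and unknown, and the permanent type $\eta$ has a known distribution, whose mean can be absorbed in $\delta$. The analyst knows $\beta$ and $p$, and observes

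$$\bar\mu^\beta(\delta)=\int\mu^\beta(\delta+\eta)\Pr(d\eta).$$

Behavior does not change if we add to the payoffs a constant or a term $\beta p_a(x)\psi-\psi(x)$. Up to these changes, every payoff vector has exactly one representative in

$$D=\Big\{\delta:\ \sum_{a\in A(x)}\delta(a,x)=0\text{ for all }x\Big\}.$$

It is found by solving the policy evaluation equations of the uniform policy, whose chain is irreducible.

**Definition 1.** The *identified set* of an outcome $\mu^*$ is $\{\delta\in D:\bar\mu^\beta(\delta)=\mu^*\}$. The model is *invertible* if $\bar\mu^\beta$ is injective on $D$.

Static mixed models are invertible (Berry 1994; Berry, Gandhi and Haile 2013). So are discounted models with one type (Hotz and Miller 1993; Magnac and Thesmar 2002; Chiong, Galichon and Shum 2016). Rosaia's theorem covers every mixture at $\beta=1$. Empirical work combines mixing with discounting and inverts market shares numerically (Gowrisankaran and Rysman 2012; Shcherbakov 2016; see Fukasawa 2024 for algorithms). We know of no published hardness or universality theorem for such inversions.

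Section 2 fixes any $\beta\in(0,1)$ and chooses the kernel. It uses two equally likely types and at most two actions per state.

- The identified set of $d$ designated payoffs can approximate any nonempty compact subset of $\mathbb R^d$ (Theorem 8 and Corollary 9).
- For rational $\beta$, matching the observed choice probabilities is PPAD-hard, even when the tolerance and the bound on heterogeneity depend only on $\beta$. Deciding whether $\delta$ is point identified is coNP-hard (Theorem 10).

Section 3 fixes the kernel and lets $\beta$ approach one.

- If the kernel is unichain, invertibility holds above a threshold that does not depend on the type distribution (Theorem 13).
- Otherwise there may be no such threshold. With four brands and asymmetric switching costs, finite mixtures produce arbitrarily many solutions at every $\beta<1$ (Theorem 14).

Since one type is always invertible, two is the smallest number of types that Section 2 could use. The next lemma and Rosaia's theorem show that its range of discount factors cannot be enlarged.

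**Lemma 2.** *At $\beta=0$, every model with two types is invertible.*

*Proof.* Let $\delta,\delta'\in D$ both generate $\mu^*$, and let $\nu,\nu'$ be the parts of $\mu^*$ contributed by the first type. By (1),

$$\frac{\nu(a,x)}{\mu^*(a,x)-\nu(a,x)}=c_x\,e^{\eta^1(a,x)-\eta^2(a,x)}$$

for some $c_x>0$, and likewise for $\nu'$. Hence the sign of $(\nu-\nu')(a,x)$ does not depend on $a$, and we can write $(\nu-\nu')(a,x)=\sigma(a|x)m(x)$ with $\sigma>0$. Stationarity gives $mP_\sigma=m$, and $m$ sums to zero. As $P_\sigma$ is irreducible, $m=0$. The first type thus has the same choice probabilities under $\delta$ and $\delta'$, so $\delta=\delta'$. $\square$

## 2 Relay models

Throughout this section $\beta\in(0,1)$ is fixed. A choice that changes where an agent goes has two effects. It makes that choice depend on later payoffs, through discounted probabilities. It also changes the mix of types who face the later choices, through undiscounted probabilities. When a destination can be reached after two different delays, these effects can be set independently. That unequal delays can reverse steady state comparisons is an old idea in capital theory (Samuelson 1966).

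**Definition 3.** A *relay model* has states $x_1,\dots,x_m$, $y_0,\dots,y_d$ and $y_0',\dots,y_d'$. The actions are $a=\pm1$ at each $x_i$ and at each $y_j$ with $j\ge1$. The other states have one action.

The kernel is given by three matrices $Q,E,L$, with rows $1,\dots,m$ and columns $0,\dots,d$. The matrix $Q$ is stochastic and has no zero column. The rows of $E$ and $L$ sum to zero, and $|E_{ij}|,|L_{ij}|\le Q_{ij}$. We set

$$p_a(y_j|x_i)=\frac{Q_{ij}+aE_{ij}}2,\qquad p_a(y_j'|x_i)=\frac{Q_{ij}+aL_{ij}}2 .$$

From $y_j'$ the agent moves to $y_j$. From $y_j$ she moves to a uniformly drawn $x_i$, whatever her action.

There are two equally likely types $\theta=\pm1$, described by $b\in\mathbb R^m$ and $s>0$. Their disturbances are $a\theta b_i$ at $x_i$, $a\theta s$ at $y_j$ for $j\ge1$, and zero elsewhere. The observed outcome $\mu^*$ is the steady state in which every binary choice is split evenly.

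### 2.1 Representation

For $j\ge1$, define

$$B_{ij}=\frac{\beta E_{ij}+\beta^2L_{ij}}2,\qquad C_{ij}=\frac{E_{ij}+L_{ij}}2,\qquad n_j=\sum_iQ_{ij}.$$

The matrices $B$ and $C$ measure the two effects above. They would coincide at $\beta=1$.

**Lemma 4.** *Let $Q$ be stochastic, with no zero column and with $Q_{i0}>0$ for all $i$. Let $q$ be its smallest positive entry. Suppose that $B,C\in\mathbb R^{m\times d}$ vanish wherever $Q$ does, and that $\sum_j(|B_{ij}|+|C_{ij}|)\le\beta(1-\beta)q/2$ for all $i$. Then $(Q,B,C)$ arises from a relay model.*

*Proof.* For $j\ge1$ take

$$E_{ij}=\frac{2(B_{ij}-\beta^2C_{ij})}{\beta(1-\beta)},\qquad L_{ij}=\frac{2(\beta C_{ij}-B_{ij})}{\beta(1-\beta)}.$$

In each row of each matrix, the absolute values of these entries sum to at most $q$. Choose column $0$ so that the rows sum to zero. $\square$

A vector $\delta\in D$ has the form $\delta(a,x_i)=a\xi_i$, $\delta(a,y_j)=a\gamma_j$, with $(\xi,\gamma)\in\mathbb R^m\times\mathbb R^d$. Put

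$$W(t)=\log(2\cosh t),\qquad \varphi(t)=\frac{W(t+s)-W(t-s)}2 .$$

The function $\varphi$ is odd, $|\varphi|<s$, and $\varphi'(t)=[\tanh(t+s)-\tanh(t-s)]/2\in(0,1)$. As $s\to\infty$, it converges to the identity uniformly on bounded sets. We apply it to vectors coordinate by coordinate.

**Lemma 5.** *The identified set of a relay model is nonempty. The map $\delta\mapsto\gamma$ is a bijection from this set onto the solutions of*

$$n_j\sinh2\gamma_j+\sinh 2s\sum_iC_{ij}\tanh z_i=0\quad(j=1,\dots,d),\qquad z_i=b_i+\sum_kB_{ik}\varphi(\gamma_k).\tag{2}$$

*Proof.* Fix a type $\theta$, and let $\bar V$ be the average of her values $V(x_i)$. Then $V(y_0)=\beta\bar V$, $V(y_j)=W(\gamma_j+\theta s)+\beta\bar V$ for $j\ge1$, and $V(y_j')=\beta V(y_j)$. Because the rows of $E$ and $L$ sum to zero, the value of action $a$ at $x_i$ is a term independent of $a$ plus $az_i^\theta$, where

$$z_i^\theta=\xi_i+\theta b_i+\sum_kB_{ik}W(\gamma_k+\theta s).$$

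Her mean action is therefore $\tanh z_i^\theta$ at $x_i$ and $\tanh(\gamma_j+\theta s)$ at $y_j$. Note that $z_i=(z_i^+-z_i^-)/2$ for every $\delta$.

Each action at $x_i$ leads to a primed state with probability $1/2$. So each $x_i$ has stationary mass $2/(5m)$ for both types, and $y_j$ has mass $2M_j^\theta/(5m)$, where

$$M_j^\theta=n_j+\sum_iC_{ij}\tanh z_i^\theta>0 .$$

The population's mean actions at $x_i$ and $y_j$ are thus

$$\frac{\tanh z_i^++\tanh z_i^-}2\qquad\text{and}\qquad\frac{M_j^+\tanh(\gamma_j+s)+M_j^-\tanh(\gamma_j-s)}{M_j^++M_j^-}.\tag{3}$$

The aggregate outcome lies in $\mathscr M$, so it equals $\mu^*$ exactly when all of these vanish.

The first vanishes exactly when $z_i^\theta=\theta z_i$, which determines $\xi_i$ uniquely from $\gamma$. The second then vanishes exactly when (2) holds. Indeed, the sum and the difference of $\tanh(\gamma_j+s)$ and $\tanh(\gamma_j-s)$ are $\sinh2\gamma_j$ and $\sinh2s$, each divided by $\cosh(\gamma_j+s)\cosh(\gamma_j-s)$.

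Finally, (2) says that $\gamma$ is a fixed point of the map

$$\Gamma_j(\gamma)=\frac12\operatorname{arsinh}\Big(-\frac{\sinh2s}{n_j}\sum_iC_{ij}\tanh z_i\Big).\tag{4}$$

Since $\sum_i|C_{ij}|\le n_j$, this map takes values in $[-s,s]^d$. Brouwer's theorem gives a fixed point. $\square$

**Example 6.** Take $m=d=1$, so that there are five states. Let $Q=(\frac12,\frac12)$, $E_{11}=(1+\beta)/4$, $L_{11}=-\frac12$ and $b=0$. Equation (2) becomes

$$\sinh2\gamma=\frac{1-\beta}4\,\sinh2s\,\tanh\Big(\frac{\beta(1-\beta)}8\varphi(\gamma)\Big).$$

Both sides are odd. On $\gamma\ge0$, the left side is strictly convex and the right side is bounded and concave. Comparing slopes at zero, there are exactly three solutions when $\beta(1-\beta)^2\sinh^2s>32$, for instance when $\beta=0.9$ and $s=5$. All three are simple, so they survive small changes in the data and in the types.

### 2.2 Identified sets

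Our first theorem is an analogue of the Sonnenschein–Mantel–Debreu theorem (Debreu 1974). Its corollary is an approximate analogue of Mas-Colell's (1977) result on equilibrium price sets. We need an approximation lemma with small inner weights and a global error bound. The proof is the duality argument of Cybenko (1989) and Hornik (1991). Below, $\|\cdot\|$ is the maximum norm.

**Lemma 7.** *Let $G:\mathbb R^d\to\mathbb R$ be bounded and continuous, and let $\rho,\tau>0$. There is a finite sum $N(y)=\sum_i\alpha_i\tanh(b_i+B_i\cdot y)$, with $\sum_k|B_{ik}|\le\rho$ for all $i$, such that $|N(y)-G(y)|\le\tau(1+\|y\|)$ on $\mathbb R^d$.*

*Proof.* It suffices to show that the admissible functions $\tanh(b+B\cdot y)/(1+\|y\|)$ span a dense subspace of $C_0(\mathbb R^d)$. Otherwise a nonzero finite signed measure annihilates them. Dividing it by $1+\|y\|$ gives a nonzero finite signed measure $\nu$ with $\int\tanh(b+B\cdot y)\,\nu(dy)=0$ for all $b$ and all admissible $B$.

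Differentiating in $b$, the convolution of $\cosh^{-2}$ with the image of $\nu$ under $y\mapsto-B\cdot y$ is zero. The Fourier transform of $\cosh^{-2}$ has no real zeros, so this image is zero. Hence the Fourier transform of $\nu$ vanishes on every line through the origin, a contradiction. $\square$

**Theorem 8.** *Let $\beta\in(0,1)$ and $\varepsilon>0$, and let $F:[-R,R]^d\to(-R,R)^d$ be continuous. There are a relay model and a continuous self-map $\tilde F$ of $[-R,R]^d$ such that $\sup\|\tilde F-F\|\le\varepsilon$ and $\delta\mapsto\gamma$ is a bijection from the identified set onto the fixed points of $\tilde F$.*

*Proof.* Extend $F$ to $\mathbb R^d$ by composing it with the projection onto the cube, and let $R'=\sup\|F\|<R$. Choose $\tau\in(0,1)$ with

$$\tau(1+R)<\min\{\varepsilon,\ \sinh2R-\sinh2R'\}.$$

Apply Lemma 7 to each $\sinh2F_j$, with $\rho=\beta(1-\beta)/(4d+4)$. Pooling the terms, write the approximations as $N_j(y)=\sum_{i=1}^m\alpha_{ij}\tanh(b_i+B_i\cdot y)$.

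Set $Q_{ij}=1/(d+1)$ and $C_{ij}=-n_j\alpha_{ij}/\sinh2s$. For large $s$ we have $\sum_j|C_{ij}|\le\rho$, so Lemma 4 provides a relay model. In it, (2) reads $\sinh2\gamma_j=N_j(\varphi(\gamma))$. Every solution satisfies

$$\sinh(2\|\gamma\|)-\tau(1+\|\gamma\|)\le\sinh2R'.$$

The left side increases with $\|\gamma\|$, so $\|\gamma\|<R$.

Let $\tilde F$ be the restriction of $\Gamma$ to the cube. On the cube, $|N_j(\varphi(\gamma))|<\sinh2R$, so $\tilde F$ is a self-map. Since $\operatorname{arsinh}$ is 1-Lipschitz, $\|\tilde F(\gamma)-F(\varphi(\gamma))\|\le\varepsilon/2$. For large $s$, also $\|F(\varphi(\gamma))-F(\gamma)\|\le\varepsilon/2$ throughout the cube. Lemma 5 completes the proof. $\square$

**Corollary 9.** *For every $\beta\in(0,1)$, nonempty compact $K\subset\mathbb R^d$ and $\varepsilon>0$, there is a relay model in which the identified set of $\gamma$ is within Hausdorff distance $\varepsilon$ of $K$.*

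*Proof.* Choose an odd number of points $k^i$, with distinct first coordinates, forming a set within distance $\varepsilon/2$ of $K$. Take an open cube containing them. Let $F$ depend only on $\gamma_1$ and equal $k^i$ at $\gamma_1=k_1^i$. Since the number of points is odd, we can arrange that $F_1-\gamma_1$ vanishes only at the $k_1^i$ and changes sign at each.

The fixed points of $F$ are the $k^i$. By compactness, if $\tilde F$ is close to $F$, each of its fixed points is within $\varepsilon/2$ of one of them. Conversely, fix a small $r>0$. If $\tilde F$ is close enough to $F$, the Poincaré–Miranda theorem gives it a fixed point in each slab $\{|\gamma_1-k_1^i|\le r\}$ of the cube. By continuity of $F$, this point is within $\varepsilon/2$ of $k^i$. $\square$

### 2.3 Computation

Theorem 8 does not control the size of the model. We now give a construction of linear size in which heterogeneity stays bounded.

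**Theorem 10.** *Fix a rational $\beta\in(0,1)$, and put $c=\beta(1-\beta)/24$. Consider relay models with rational data, $s=4/c$ and $|b_i|\le4$.*

1. *It is PPAD-hard to find $\delta\in D$ whose aggregate conditional choice probabilities are all within $c/16$ of the observed ones.*
2. *It is coNP-hard to decide whether the identified set is a single point.*

By Lemma 5, an exact solution always exists. Part 1 says that finding even an approximate one is at least as hard as computing a Nash equilibrium of a bimatrix game.

The undiscounted problem is easy on these models. At $\beta=1$, formula (3) holds with $B=C$, and its numerators are the partial derivatives of

$$\sum_\theta\Big[\sum_iW(z_i^\theta)+\sum_jn_jW(\gamma_j+\theta s)\Big].$$

This is a positive multiple of Rosaia's convex average surplus. Its second derivatives are $O(m)$, and it has a minimizer of norm at most $2s+1$. Gradient descent therefore reaches tolerance $\varepsilon$ in a number of steps polynomial in $m$, $d$, $s$, $1/\varepsilon$ and $1/\min_jn_j$.

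Both parts of the theorem use the same construction. A *network* on nodes $1,\dots,d$ consists of integers $|b_j|\le4$ and a matrix $\omega\in\{0,\pm1\}^{d\times d}$ with at most two nonzero entries per row and three per column. Given a network, take $m=d$. Set $Q_{jk}=1/4$ if $k=j$ or $\omega_{jk}\ne0$, and put the rest of each row in column $0$. Then $1/4\le n_j\le1$, and Lemma 4 gives, in polynomial time, a relay model with

$$B=c\,\omega,\qquad C=-cI.$$

Writing $v_k=\varphi(\gamma_k)/s\in(-1,1)$, we have

$$z_j=b_j+4\sum_k\omega_{jk}v_k .$$

Call node $j$ *high* if $\gamma_j\ge7s/8$ and *low* if $\gamma_j\le-7s/8$. Since $|t|\le W(t)\le|t|+\log2$ and $s\ge384$, we have $\varphi(7s/8)\ge7s/8-\frac12\log2\ge3s/4$. So high nodes have $v_j\ge3/4$, and low nodes have $v_j\le-3/4$.

**Lemma 11.** *Suppose that $\delta$ meets the tolerance in Theorem 10. If $z_j\ge1$, then node $j$ is high. If $z_j\le-1$, then it is low.*

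*Proof.* The mean actions (3) are at most $c/8$ in absolute value. If $z_j\ge1$, then $z_j^+\ge1$ or $z_j^-\le-1$. In either case

$$\tanh z_j^+-\tanh z_j^-\ge2\tanh1-c/4\ge1 .$$

Hence $M_j^--M_j^+\ge c$. As $0<M_j^\theta\le2$, the numerator of the second expression in (3) is at least $-c/2$. Therefore

$$M_j^-\,[1+\tanh(\gamma_j-s)]\ge M_j^--M_j^+-c/2\ge c/2 .$$

Using $1+\tanh t\le2e^{2t}$, we get $\gamma_j\ge s-\frac12\log(8/c)=s-\frac12\log(2s)\ge7s/8$. The other case is symmetric. $\square$

*Proof of Theorem 10, part 1.* We reduce from the Pure-Circuit problem. An instance is a possibly cyclic circuit in which each node is the output of exactly one gate and the input of exactly one gate. The nodes of each gate are distinct. A solution assigns each node a value in $\{0,1,\bot\}$, subject to the following rules.

- NOT: if the input is a bit, the output is the opposite bit.
- NOR: if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
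- PURIFY, with one input and two outputs: at least one output is a bit. If the input is a bit, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas, Fearnley, Hollender and Melissourgos 2022, Corollary 2.3).

Build a network on the same nodes. For gates with inputs $k,k'$ and outputs $j,j'$, set

$$\begin{aligned}\text{NOT:}&\quad z_j=-4v_k,\\ \text{NOR:}&\quad z_j=-4v_k-4v_{k'}-4,\\ \text{PURIFY:}&\quad z_j=4v_k+1,\quad z_{j'}=4v_k-1.\end{aligned}$$

Given $\delta$ within the tolerance, assign $1$ to high nodes, $0$ to low nodes and $\bot$ to the rest.

At a NOT gate, a high input gives $z_j\le-3$ and a low input gives $z_j\ge3$. At a NOR gate, two low inputs give $z_j\ge2$, and one high input gives $z_j<-3$. At a PURIFY gate, $z_j\ge1$ or $z_{j'}\le-1$, according to the sign of $v_k$. A high input makes both at least $2$, and a low input makes both at most $-2$. By Lemma 11, the assignment is a solution. $\square$

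For part 2 we follow a pattern used for Nash equilibria by Conitzer and Sandholm (2008): one default solution always exists, and others exist only if a formula is satisfiable.

*Proof of Theorem 10, part 2.* Take a 3-CNF formula. We use AND nodes ($z=4v_k+4v_{k'}-4$), OR nodes ($z=4v_k+4v_{k'}+4$) and COPY nodes ($z=4v_k$). When all inputs of such a node are high or low, $|z|\ge1$ and the sign of $z$ is given by the Boolean operation. A single low input to an AND node already gives $z\le-1$.

For each literal $l$, create nodes $S_l$ and $T_l$. An acyclic circuit of AND and OR nodes evaluates the formula, reading $T_l$ in place of $l$. Trees of COPY nodes keep the fan-out at most three, and give each literal its own copy $O_l$ of the output. Let $S_l$ be an AND node with inputs $S_l$ and $O_l$, and set

$$z(T_l)=4v(S_l)-4v(S_{\neg l})-2 .$$

This is a network of polynomial size. Its map (4) is

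$$\Gamma_j(\gamma)=\tfrac12\operatorname{arsinh}\big((c/n_j)\sinh2s\,\tanh z_j\big).$$

Suppose that the formula is unsatisfiable, and take any solution of (2). For each variable, choose a literal $l$ of that variable with $v(S_l)\le v(S_{\neg l})$. Then $T_l$ is low. The assignment that makes the chosen literals false violates some clause, and all the nodes $T_l$ of that clause are low. By Lemma 11, every $O_l$ is low, and so every $S_l$ has $z\le-1$ and is low. All the $v(S_l)$ then lie in $(-1,-3/4]$, so every $T_l$ has $z\le-1$. Going through the circuit, every node has $z_j\le-1$.

On $z_j\le-1$, the derivative of $\Gamma_j$ with respect to $z_j$ lies between $0$ and $1/|\sinh2z_j|<1$. Any two solutions therefore satisfy $\|\gamma-\gamma'\|\le\|z-z'\|\le2c\|\gamma-\gamma'\|$. So the identified set is a single point.

Now suppose that the formula is satisfiable, and consider two labelings of the nodes. In the first, all nodes are low. In the second, $S_l$ and $T_l$ are high if $l$ is true in a given satisfying assignment and low otherwise, and the other nodes take their Boolean values. Each labeling defines a box in $[-s,s]^d$, on which every $z_j$ has the sign of its label and $|z_j|\ge1$. On that box,

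$$1\ge(c/n_j)|\tanh z_j|\ge2/s\ge e^{-s/4}.$$

Since $\sinh(7s/4)\le e^{-s/4}\sinh2s$, the map $\Gamma$ sends each box into itself. The boxes are disjoint, so Brouwer's theorem gives two solutions. $\square$

## 3 Fixed kernels and patient agents

The kernels of Section 2 depend on $\beta$. Here we fix the kernel and ask whether enough patience restores invertibility for all type distributions at once. Pointwise convergence of $\mu^\beta$ does not settle this, because types can make choice probabilities arbitrarily close to zero.

### 3.1 Unichain kernels

A kernel is *unichain* if every pure policy $\pi$ induces a single recurrent class. The same is then true of every $P_\sigma$. For such kernels we obtain a threshold in the spirit of Blackwell (1962).

Fix a state $x_0$. For $\beta\in[0,1]$, any $\sigma$ and any payoff vector $h$, let $(g,\psi)$ solve

$$g+\psi(x)=\sum_a\sigma(a|x)\,[h(a,x)+\beta p_a(x)\psi],\qquad\psi(x_0)=0,$$

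and define

$$(K^{\beta,\sigma}h)(a,x)=h(a,x)+\beta p_a(x)\psi-\psi(x)-g .$$

For a unichain kernel, this linear system is nonsingular for all $\beta\in[0,1]$ and all $\sigma$, including those with zero entries. Hence $K^{\beta,\sigma}$ is continuous on a compact set of pairs $(\beta,\sigma)$. Differentiating (1) shows that, for $\beta<1$, $K^{\beta,\sigma}h$ is the velocity of $\log\sigma$ when $u$ moves in direction $h$.

**Lemma 12.** *Let the kernel be unichain and let $f\in D\setminus\{0\}$. There is $\varepsilon_f>0$ such that, at every $\sigma>0$, the derivative of $f\cdot\mu_\sigma$ is positive whenever $\log\sigma$ moves with a velocity within $\varepsilon_f$ of $K^{1,\sigma}f$.*

*Proof.* Let $m_x(\sigma)$ be the determinant of $I-P_\sigma$ with row and column $x$ removed. By the Markov chain tree theorem, these minors are proportional to the stationary distribution and have a positive sum $t(\sigma)$. Each $m_x$ is multilinear in the vectors $\sigma(\cdot|y)$, $y\ne x$. Expanding over pure policies,

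$$\sigma(a|x)\,m_x(\sigma)=\sum_\pi t(\pi)\prod_y\sigma(\pi(y)|y)\ \mu_\pi(a,x).$$

Thus $\mu_\sigma=\mathrm E\,\mu_\pi$, where $\pi$ is drawn with probability proportional to $t(\pi)\prod_y\sigma(\pi(y)|y)>0$. Put $Z=f\cdot\mu_\pi$ and $Y_e=\sum_xe(\pi(x),x)$. When $\log\sigma$ has velocity $e$, the derivative of $f\cdot\mu_\sigma$ is $\operatorname{Cov}(Z,Y_e)$.

Let $k=K^{1,\sigma}f$, with associated constant $g$. Stationarity gives $f\cdot\mu=g+k\cdot\mu$ for all $\mu\in\mathscr M$. Also $\sum_a\sigma(a|x)k(a,x)=0$ at each state. Holding $k$ fixed and differentiating $k\cdot\mu_\sigma$ along the velocity $k$, we find

$$\operatorname{Cov}(Z,Y_k)=\sum_{a,x}\mu_\sigma(a,x)k(a,x)^2\ge\mathrm E\,(k\cdot\mu_\pi)^2\ge\operatorname{Var}Z,$$

where the first inequality is Jensen's. At the uniform policy $k=f$, so the left side is positive there. Hence the finitely many numbers $f\cdot\mu_\pi$ are not all equal. Let $\Delta$ be the smallest positive gap between them, which does not depend on $\sigma$.

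If $Z'$ is an independent copy of $Z$, then $|Z-Z'|\le(Z-Z')^2/\Delta$. So for any $e$,

$$|\operatorname{Cov}(Z,Y_e)|\le|X|\,\|e\|\,\mathrm E|Z-Z'|\le\frac{2|X|\,\|e\|}\Delta\operatorname{Var}Z .$$

Take $\varepsilon_f=\Delta/(4|X|)$. For $\|e\|\le\varepsilon_f$ we get $\operatorname{Cov}(Z,Y_{k+e})\ge\frac12\operatorname{Var}Z>0$. $\square$

**Theorem 13.** *For every unichain kernel there is $\beta^*<1$ such that the mixed logit model is invertible for all $\beta\in[\beta^*,1)$ and all type distributions.*

*Proof.* By uniform continuity, each $f$ in the unit sphere of $D$ has a neighborhood $U_f$ and a number $\beta_f<1$ such that

$$\|K^{\beta,\sigma}h-K^{1,\sigma}f\|\le\varepsilon_f\qquad\text{for all }h\in U_f,\ \beta\ge\beta_f\text{ and all }\sigma .$$

Cover the sphere by finitely many $U_f$, and let $\beta^*$ be the largest of their $\beta_f$. If $\delta\ne\delta'$, the direction of $\delta'-\delta$ lies in one of these sets $U_f$. By Lemma 12, $f\cdot\mu^\beta(\delta'+\eta)>f\cdot\mu^\beta(\delta+\eta)$ for every $\eta$. Integrating over $\eta$ gives $\bar\mu^\beta(\delta')\ne\bar\mu^\beta(\delta)$. $\square$

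Relay models are unichain. So Example 6 shows that $\beta^*$ cannot be bounded away from one, even among kernels with five states that return to a fixed state within three periods.

### 3.2 Switching costs

The unichain assumption cannot be dropped. In the *four-brand model*, $X=A=\{1,2,3,4\}$ and the state is the brand chosen last. A type is a matrix of switching costs: $\eta(x,x)=0$, and $\eta(a,x)<0$ for $a\ne x$. Define $h\in D$ by

$$h(a,x)=(1-\beta)(a-5/2).$$

The payoff $\lambda h$ ranks the brands in increasing order if $\lambda>0$, and in decreasing order if $\lambda<0$.

**Theorem 14.** *Let $\beta\in[0,1)$, and let $\lambda_0,\dots,\lambda_J$ be distinct real numbers. In the four-brand model there is a distribution of switching costs, with at most $12J+1$ types, under which $\lambda_0h,\dots,\lambda_Jh$ all generate the same aggregate outcome.*

*Proof.* Write $\mu_r(\eta)=\mu^\beta(\lambda_rh+\eta)$. The vectors $(\mu_r(\eta)-\mu_0(\eta))_{r=1}^J$ lie in the product of $J$ copies of the 12-dimensional space parallel to $\mathscr M$. By Carathéodory's theorem, it suffices to show that zero is in their convex hull.

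Suppose it is not. Separation gives vectors $f_1,\dots,f_J$, not all defining constant functions on $\mathscr M$, such that, with $f_0=-\sum_{r\ge1}f_r$,

$$\sum_{r=0}^Jf_r\cdot\mu_r(\eta)\ge0\quad\text{for every type }\eta.\tag{5}$$

We show that every $f_r$ must be constant on $\mathscr M$.

Take a simple directed cycle $\mathcal C$ on at least two brands. Let $x^+$ be the successor of $x$ if $x\in\mathcal C$, and any brand of $\mathcal C$ otherwise. Put $g_x=x^+-x$. For $T_x>0$ and small $\varepsilon>0$, set $e^{\eta(x^+,x)}=\varepsilon/T_x$, and let all other switching costs tend to infinity. The solution of (1) is continuous in the off-diagonal weights $e^{\eta(a,x)}\in[0,1]$, and the limiting chain has a single recurrent class. So (5) holds in this limit.

As $\varepsilon\to0$, the value under $\lambda h$ tends to $V(x)=\lambda(x-5/2)$. The probability of leaving $x$ is therefore $\varepsilon e^{\lambda g_x}T_x^{-1}(1+o(1))$. For $x\in\mathcal C$ it follows that

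$$\mu(x,x)\to\frac{T_xe^{-\lambda g_x}}{\sum_{y\in\mathcal C}T_ye^{-\lambda g_y}},\qquad\frac{\mu(x^+,x)}\varepsilon\to\frac1{\sum_{y\in\mathcal C}T_ye^{-\lambda g_y}}.\tag{6}$$

All other entries of $\mu$ are zero. Having taken this limit, we select two brands $i,j\in\mathcal C$, set $T_i=e^t$ and $T_j=1$, and send the other $T_y$ to zero.

*Step 1: diagonal entries.* Let $j=i+1$ and $\alpha_r=f_r(i,i)-f_r(j,j)$, so that $\sum_r\alpha_r=0$. With $\Lambda$ the logistic function, (5) and (6) give

$$\sum_r\alpha_r\,\Lambda\big(t-\lambda_r(g_i-g_j)\big)\ge0\quad\text{for all }t.\tag{7}$$

The integral of the left side over $t\in\mathbb R$ is $-(g_i-g_j)\sum_r\alpha_r\lambda_r$. For the cycle $i\to j\to i$ we have $g_i-g_j=2$. The following cycles give the opposite sign.

| $(i,j)$ | Cycle | $g_i-g_j$ |
|---|---|---|
| $(1,2)$ | $1\to2\to4\to1$ | $-1$ |
| $(2,3)$ | $2\to1\to3\to4\to2$ | $-2$ |
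| $(3,4)$ | $3\to1\to4\to3$ | $-1$ |

Hence $\sum_r\alpha_r\lambda_r=0$. The left side of (7) is then continuous and nonnegative with integral zero, so it vanishes identically. Its terms are rational functions of $e^t$ with distinct poles, so every $\alpha_r=0$.

Thus $f_r(x,x)$ does not depend on $x$. Subtract this constant from $f_r$. The constants sum to zero over $r$, so (5) is unchanged, and now $f_r(x,x)=0$.

*Step 2: cycles.* For any $\mathcal C$, put $\zeta_r=\sum_{x\in\mathcal C}f_r(x^+,x)$, so that $\sum_r\zeta_r=0$. Choose $i,j\in\mathcal C$ with $g_i>0>g_j$. Dividing (5) by $\varepsilon$ and using (6),

$$\sum_r\frac{\zeta_r}{e^{t-\lambda_rg_i}+e^{-\lambda_rg_j}}\ge0\quad\text{for all }t.\tag{8}$$

Let $\kappa\in(0,1)$ solve $\kappa g_i+(1-\kappa)g_j=0$. Translating $t$ shows that

$$\int_{\mathbb R}\frac{e^{\kappa t}\,dt}{e^{t-\lambda g_i}+e^{-\lambda g_j}}=\int_{\mathbb R}\frac{e^{\kappa t}\,dt}{e^t+1}$$

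for every $\lambda$. So the left side of (8), multiplied by $e^{\kappa t}$, has integral zero. As in Step 1, it vanishes identically and every $\zeta_r=0$.

Every element of $\mathscr M$ is a mixture of uniform distributions on simple cycles, loops included. So each $f_r$ now vanishes on $\mathscr M$, a contradiction. $\square$

In particular, opposite rankings of the brands can produce the same market shares and the same switching frequencies. This requires asymmetric costs.

**Proposition 15.** *In the four-brand model with $\beta\in[0,1)$, suppose that $\eta(a,x)=\eta(x,a)$ for every type. Then payoffs of the form $\delta(a,x)=\delta_a$ are identified up to a constant by the aggregate market shares.*

*Proof.* Fix a type and put $v_a=\delta_a+\beta V(a)$. By (1) and symmetry, $\mu(a,x)$ is proportional to $e^{\eta(a,x)+v_a+v_x}$. So $P=P_\sigma$ is reversible, with eigenvalues in $(-1,1]$. If $\delta$ moves in a nonconstant direction $f\in\mathbb R^4$, then $v$ has velocity $(I-\beta P)^{-1}f$. The stationary mean of $f$ then has derivative

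$$\operatorname{Cov}\big(f,\ (I+P)(I-\beta P)^{-1}f\big)>0,$$

where the covariance is taken under the stationary distribution. Integrate along the segment between two payoff vectors, and then over types. $\square$
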